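\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\textbf{A short convergence proof for the Heun-type family of iterative methods for inverse and generalized inverse matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cordero, Rani and Torregrosa recently introduced a Heun-type family of matrix iterations with a real parameter $\beta$. For $\beta\in[\frac{25}{16},\frac52]$ they obtained convergence of order four, and of order five at $\beta=\frac{25}{16}$, to the inverse, the Moore--Penrose inverse and the Drazin inverse. We give one short proof of the three results and of their error estimates. The initial approximation is assumed to satisfy, respectively, $\|I-AX_0\|<1$; $X_0=\alpha A^*$ with $0<\alpha<2/\|A\|_2^2$ (with estimates in the spectral norm); and $X_0=\alpha A^l$ with $l\geq\operatorname{ind}(A)$ and $\rho(AA^D-AX_0)<1$. A quadratic substitution reduces the algebra of the scheme to a cubic polynomial, and one identity for the error does the rest. This identity also removes a condition-number factor from the estimates.
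\end{abstract}

\section{Introduction}\label{sec:intro}

Inverses and generalized inverses are basic tools for linear systems, least squares problems and singular differential equations \cite{BG}. They can be approximated by iterations that use only sums and products of matrices. The oldest of these is the scheme of Schulz \cite{Schulz}, from 1933,
\[
X_{n+1}=X_n(I+E_n),\qquad E_n=I-AX_n,
\]
which is Newton's method for $X^{-1}-A=0$. Keeping more terms of the Neumann series gives the hyperpower scheme of order $j$ (see \cite{Petryshyn}),
\begin{equation}\label{eq:hyper}
X_{n+1}=X_n\big(I+E_n+\dots+E_n^{j-1}\big).
\end{equation}

In 1966, Ben-Israel and Cohen \cite{BC} analyzed the Schulz scheme for the Moore--Penrose inverse. It later became standard to treat the different generalized inverses together as outer inverses, that is, as solutions of $GAG=G$. Petkovi\'c \cite{Petkovic} did so in 2014 for iterations that multiply $X_n$ by a general polynomial in $AX_n$. In 2016, Pan, Soleymani and Zhao \cite[Theorem 3.1]{PSZ} gave a compact proof for a hyperpower scheme under the condition $\|AG-AX_0\|_2<1$. They split $E_n$ into the projector $I-AG$ and a remainder, and expand the powers of this sum. In 2021, Cordero, Soto-Quiros and Torregrosa \cite{CST} studied the convex combinations of the schemes \eqref{eq:hyper}.

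In 2026, Cordero, Rani and Torregrosa \cite{CRT} derived from Heun's root-finding method the family $BR(\beta)$, $\beta\in\mathbb{R}$. With $B_n=AX_n$, it reads
\begin{equation}\label{eq:BR}
\begin{aligned}
X_{n+1}=X_n+\frac{1}{729}X_n\Big[&16\beta(B_n-4I)^3(B_n-I)^4-(5I-2B_n)^2(B_n-I)\\
&\times\Big(205I+B_n(B_n-5I)\big(71I+10B_n(B_n-5I)\big)\Big)\Big].
\end{aligned}
\end{equation}
Their main result is that, for $\beta\in[\frac{25}{16},\frac52]$ and suitable $X_0$, this scheme converges with order four, or five at $\beta=\frac{25}{16}$, with explicit error estimates. It is proved separately for $A^{-1}$, $A^\dagger$ and $A^D$ \cite[Theorems 3, 4 and 5]{CRT}. All three proofs start by expanding the residual as a polynomial of degree eight in $B_n$ and re-expanding it in $E_n$. The proof for $A^\dagger$ also uses an invariance lemma with four identities, two lemmas on the spectral radius and the projector splitting. The proof for $A^D$ uses a block form of the iterates, inclusions of ranges and null spaces, a proposition on projectors and the splitting again.

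In this work, these arguments are replaced by two steps. First, in the variable $u=t+t^2/3$, where $t$ stands for $E_n$, the bracket in \eqref{eq:BR} is $t$ times a cubic, and the coefficients $c_j$ of the residual polynomial can be read off by hand. Second, the error $e_n=X_n-G$ satisfies
\[
e_{n+1}=\sum_{j=4}^{8}c_j(-e_nA)^{j-1}e_n ,
\]
where $G$ is any of the three inverses and $X_0$ is chosen as in Section~\ref{sec:conv}. Every term begins and ends with $e_n$, so the identity supplies its own induction hypothesis, and no invariance lemma or projector splitting is needed. Convergence follows because $-Ae_n$ is an average of high powers of $-Ae_0$, so no special norm has to be constructed. For $A^{-1}$ the saving lies mainly in the first step, and for $A^\dagger$ and $A^D$ mainly in the second.

Several ingredients are borrowed. The use of non-negative coefficients with sum one comes from \cite{CST,CRT}, and the outer inverse setting from work such as \cite{Petkovic,PSZ}. The error identity extends the classical relation $e_{n+1}=-e_nAe_n$ for the Schulz scheme. Composing the residual polynomial with itself is also a known device; see, for instance, \cite[Section 5]{Sao}. The contribution here is the shorter route, which relies on no convergence theorem from these papers.

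Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:scheme} simplifies the scheme, and Section~\ref{sec:conv} proves the convergence theorem and applies it to the three inverses. Section~\ref{sec:examples} gives two examples on the sharpness of the estimates and on the hypotheses.

\section{Preliminaries}\label{sec:prelim}

A matrix norm is \emph{consistent} if $\|BC\|\leq\|B\|\,\|C\|$ whenever the product is defined. All norms below are consistent, and $\|\cdot\|_2$ is the spectral norm. Recall that $R^m\to0$ if and only if the spectral radius $\rho(R)$ is less than one \cite[Theorem 5.6.12]{HJ}.

\begin{definition}[Order of convergence]
A sequence $X_n\to G$ converges with order (at least) $p$ if there is a constant $K$ such that $\|X_{n+1}-G\|\leq K\|X_n-G\|^p$ for all large $n$.
\end{definition}

\begin{definition}[Moore--Penrose inverse]
For $A\in\mathbb{C}^{M\times N}$, the matrix $A^\dagger$ is determined by $AA^\dagger A=A$, $A^\dagger AA^\dagger=A^\dagger$ and the requirement that $AA^\dagger$ and $A^\dagger A$ be Hermitian \cite{BG}.
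\end{definition}

\begin{definition}[Drazin inverse]
For a square matrix $A$, let $k=\operatorname{ind}(A)$ be the least $k\geq0$ with $\operatorname{rank}A^{k+1}=\operatorname{rank}A^k$. The matrix $A^D$ is determined by $A^{k+1}A^D=A^k$, $A^DAA^D=A^D$ and $AA^D=A^DA$ \cite{BG}.
\end{definition}

\section{Residual form of the iterative scheme}\label{sec:scheme}

The only computation specific to $BR(\beta)$ is the following one.

\begin{lemma}\label{lem:poly}
The scheme \eqref{eq:BR} has the form $X_{n+1}=X_nq(E_n)$, where $q$ is a polynomial such that
\begin{equation}\label{eq:phi}
(1-t)q(t)=1-\varphi(t),\qquad \varphi(t)=\sum_{j=4}^{8}c_jt^j,
\end{equation}
and, with $\gamma=(40-16\beta)/27$,
\begin{equation}\label{eq:c}
(c_4,c_5,c_6,c_7,c_8)=\Big(\frac59-\gamma,\ \frac{10}{27},\ \frac{2}{27}+\frac{2\gamma}{3},\ \frac{8\gamma}{27},\ \frac{\gamma}{27}\Big).
\end{equation}
The $c_j$ have sum one, and they are non-negative if $\beta\in[\frac{25}{16},\frac52]$.
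\end{lemma}

\begin{proof}
Let $t$ and $b=1-t$ stand for $E_n$ and $B_n$, and put $u=t+t^2/3$. Then
\[
(b-4)(b-1)=3u,\qquad b(b-5)=3u-4,\qquad (5-2b)^2=12u+9 .
\]
Hence the bracket in \eqref{eq:BR} equals
\[
t\Big[-432\beta u^3+(12u+9)(90u^2-27u+81)\Big]=729\,t\Big(1+u+\frac23u^2+\gamma u^3\Big),
\]
and therefore
\begin{align*}
q(t)&=1+t\Big(1+u+\frac23u^2+\gamma u^3\Big)\\
&=1+t+t^2+t^3+\Big(\frac49+\gamma\Big)t^4+\Big(\frac2{27}+\gamma\Big)t^5+\frac\gamma3t^6+\frac\gamma{27}t^7 .
\end{align*}
Multiplication by $1-t$ takes differences of consecutive coefficients, which gives \eqref{eq:phi} and \eqref{eq:c}. Setting $t=1$ in \eqref{eq:phi} gives $\sum c_j=1$. Finally, $\beta\in[\frac{25}{16},\frac52]$ means $0\leq\gamma\leq\frac59$.
\end{proof}

Thus, on this interval, $BR(\beta)$ belongs to the class studied in \cite{CST}. From now on we assume $\beta\in[\frac{25}{16},\frac52]$, and we let $p$ be the lowest degree occurring in $\varphi$. So $p=5$ for $\beta=\frac{25}{16}$, and $p=4$ otherwise.

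\section{Convergence of the Heun-type matrix iterative schemes}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let $A\in\mathbb{C}^{M\times N}$, and let $G,X_0\in\mathbb{C}^{N\times M}$ satisfy
\begin{equation}\label{eq:H}
GAG=G,\qquad GAX_0=X_0=X_0AG .
\end{equation}
Let $\{X_n\}$ be generated by \eqref{eq:BR} with $\beta\in[\frac{25}{16},\frac52]$, and put $e_n=X_n-G$ and $R_n=-Ae_n$. If $\rho(R_0)<1$, then $X_n\to G$ with order $p$. In every consistent norm and for all $n\geq0$,
\begin{equation}\label{eq:est1}
\|e_{n+1}\|\leq\|e_n\|\sum_{j=4}^{8}c_j\|R_n\|^{j-1}\leq\|G\|\sum_{j=4}^{8}c_j\|A\|^j\|e_n\|^j .
\end{equation}
Moreover, for all large $n$, and for all $n\geq0$ if $\|R_0\|\leq1$,
\begin{equation}\label{eq:est2}
\|R_{n+1}\|\leq\|R_n\|^p,\qquad
\|e_{n+1}\|\leq\|A\|^{p-1}\|e_n\|^p\leq\|G\|\,\|A\|^p\|e_n\|^p .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $GAe_n=e_n=e_nAG$, as is the case for $n=0$ by \eqref{eq:H}. Multiplying $E_n=I-AG-Ae_n$ on the left by $G$ and by $e_n$ gives
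\[
GE_n=-e_n,\qquad e_nE_n=(-e_nA)e_n .
\]
The first relation says that $X_n=G(I-E_n)$, so $X_{n+1}=G-G\varphi(E_n)$ by Lemma~\ref{lem:poly}. Using the first relation once more, and then the second repeatedly, we get
\begin{equation}\label{eq:key}
e_{n+1}=\sum_{j=4}^{8}c_je_nE_n^{j-1}=\sum_{j=4}^{8}c_j(-e_nA)^{j-1}e_n=\sum_{j=4}^{8}c_je_nR_n^{j-1}.
\end{equation}
Each product $(-e_nA)^{j-1}e_n$ begins and ends with $e_n$, so $GAe_{n+1}=e_{n+1}=e_{n+1}AG$. By induction, \eqref{eq:key} and $e_n=-GR_n$ hold for all $n$.

Multiplying \eqref{eq:key} on the left by $-A$ gives $R_{n+1}=\varphi(R_n)$. The $n$-fold composite of $\varphi$ has non-negative coefficients, value $1$ at $t=1$, and no term of degree below $4^n$. Thus $R_n$ is a convex combination of powers $R_0^m$ with $m\geq4^n$. These powers tend to zero, so $R_n\to0$ and $e_n=-GR_n\to0$.

Taking norms in \eqref{eq:key}, and using $\|e_n\|\leq\|G\|\,\|R_n\|$ and $\|R_n\|\leq\|A\|\,\|e_n\|$, gives \eqref{eq:est1}. If $\|R_n\|\leq1$, then $\sum c_j\|R_n\|^{j-1}\leq\|R_n\|^{p-1}$, and hence
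\[
\|R_{n+1}\|\leq\|R_n\|^p\leq1,\qquad \|e_{n+1}\|\leq\|e_n\|\,\|R_n\|^{p-1}.
\]
This yields \eqref{eq:est2}, whose last inequality holds because $\|e_n\|=\|GAe_n\|\leq\|G\|\,\|A\|\,\|e_n\|$.
\end{proof}

In terms of $\beta$ and $\varepsilon_n=\|A\|\,\|e_n\|$, the outer inequality in \eqref{eq:est1} is
\begin{equation}\label{eq:four}
\begin{aligned}
\|e_{n+1}\|\leq\|G\|\,\varepsilon_n^4\Big[&\frac{16\beta-25}{27}+\frac{10}{27}\varepsilon_n+\frac{86-32\beta}{81}\varepsilon_n^2\\
&+\frac{320-128\beta}{729}\varepsilon_n^3+\frac{40-16\beta}{729}\varepsilon_n^4\Big].
\end{aligned}
\end{equation}
For $\beta=\frac{25}{16}$ it becomes
\begin{equation}\label{eq:five}
\|e_{n+1}\|\leq\|G\|\,\varepsilon_n^5\Big[\frac{10}{27}+\frac49\varepsilon_n+\frac{120}{729}\varepsilon_n^2+\frac{15}{729}\varepsilon_n^3\Big].
\end{equation}
These are the estimates in \cite[Theorems 3 and 5]{CRT}; the absolute values written there are redundant because $c_j\geq0$. The first inequality in \eqref{eq:est1} shows that they remain true after division of the right-hand sides by the condition number $\|A\|\,\|G\|$, when $G\neq0$. It remains to check the hypotheses for each inverse.

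\subsection{Convergence for the standard inverse}

\begin{corollary}[Theorem 3 of \cite{CRT}]\label{cor:inv}
Let $A$ be non-singular, $\|I-AX_0\|<1$ and $\beta\in[\frac{25}{16},\frac52]$. Then $X_n\to A^{-1}$ with order $p$. For all $n\geq0$ we have $\|E_{n+1}\|\leq\|E_n\|^p$ and, with $G=A^{-1}$, the estimate \eqref{eq:four}, which is \eqref{eq:five} for $\beta=\frac{25}{16}$.
\end{corollary}

\begin{proof}
For $G=A^{-1}$, condition \eqref{eq:H} is automatic, $R_n=E_n$, and $\rho(R_0)\leq\|E_0\|<1$.
\end{proof}

\subsection{Convergence for generalized inverses}

\begin{corollary}[Theorem 4 of \cite{CRT}]\label{cor:MP}
Let $A\in\mathbb{C}^{M\times N}$ be non-zero, of any rank, with largest singular value $\sigma_1$. Let $X_0=\alpha A^*$ with $0<\alpha<2/\sigma_1^2$, and let $\beta\in[\frac{25}{16},\frac52]$. Then $X_n\to A^\dagger$ with order $p$, and
\[
\|e_{n+1}\|\leq\|A^\dagger\|\,\|A\|^p\|e_n\|^p,\qquad n\geq0,
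\]
in the spectral norm and in every other consistent norm for which $\|Ae_0\|\leq1$. For $\beta=\frac{25}{16}$, the same inequality also holds with exponent $4$.
\end{corollary}

\begin{proof}
Take $G=A^\dagger$. The adjoint of $AA^\dagger A=A$ gives $A^\dagger AA^*=A^*=A^*AA^\dagger$, so \eqref{eq:H} holds. The Hermitian matrix $R_0=AA^\dagger-\alpha AA^*$ vanishes on the orthogonal complement of the range of $A$. On that range, its eigenvalues are the numbers $1-\alpha\sigma_i^2$, where the $\sigma_i$ are the non-zero singular values. Hence $\rho(R_0)=\|R_0\|_2<1$, and \eqref{eq:est2} applies for all $n$. The last assertion follows from $\|e_{n+1}\|\leq\|A^\dagger\|\,\|R_n\|^5\leq\|A^\dagger\|\,\|R_n\|^4$.
\end{proof}

The statement in \cite{CRT} asks for $\alpha<1/\sigma_1^2$ and leaves implicit that $\alpha>0$, which is necessary (Example~\ref{ex:hyp}). Its proof works in a norm with $\|Ae_0\|<1$. Both choices are covered by Corollary~\ref{cor:MP}.

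\begin{corollary}[Theorem 5 of \cite{CRT}]\label{cor:D}
Let $A$ be square, and let $X_0=\alpha A^l$ with $l\geq\operatorname{ind}(A)$ and $\rho(AA^D-AX_0)<1$. Let $\beta\in[\frac{25}{16},\frac52]$. Then $X_n\to A^D$ with order $p$. For all $n\geq0$ and in every consistent norm we have, with $G=A^D$, the estimate \eqref{eq:four}, which is \eqref{eq:five} for $\beta=\frac{25}{16}$.
\end{corollary}

\begin{proof}
Take $G=A^D$. Since $A^D$ commutes with $A$ and $A^{l+1}A^D=A^l$, condition \eqref{eq:H} holds.
\end{proof}

In \cite{CRT}, the conditions on $X_0$ appear in the proof of Theorem 5 and not in its statement. They are $X_0=\alpha A^l$, $l\geq k=\operatorname{ind}(A)$, and $\|I-\alpha P^{l+1}\|<1$, where $A=V\operatorname{diag}(P,Q)V^{-1}$ with $P$ non-singular and $Q^k=0$. In this notation $A^D=V\operatorname{diag}(P^{-1},0)V^{-1}$, so
\[
AA^D-AX_0=V\operatorname{diag}(I-\alpha P^{l+1},0)V^{-1}.
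\]
Those conditions therefore imply the hypothesis of Corollary~\ref{cor:D}.

\section{Examples}\label{sec:examples}

\begin{example}[The order is exact]
Let $A=\operatorname{diag}(1,\delta)$ and $X_0=\operatorname{diag}(1-t_0,\delta^{-1})$, with $0<\delta\leq1$ and $0<t_0<1$. Then $R_n=-e_n=\operatorname{diag}(t_n,0)$, where $t_{n+1}=\varphi(t_n)$. In the spectral norm, the first inequality in \eqref{eq:est1} is an equality, while \eqref{eq:four} overestimates the error by the factor $\delta^{-1}$. Also, $t_{n+1}/t_n^p\to c_p>0$, so the order $p$ cannot be improved.
\end{example}

\begin{example}[A condition on $X_0$ is needed]\label{ex:hyp}
If $X_0=0$, then $X_n=0$ for all $n$, so convergence to a non-zero $A^\dagger$ or $A^D$ requires some restriction on $X_0$. If $A=(1)$ and $X_0=\alpha<0$, then $E_0>1$ and $E_{n+1}=\varphi(E_n)\geq E_n^4$, so the scheme diverges.
\end{example}

\section{Conclusions}

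For $\beta\in[\frac{25}{16},\frac52]$, the convergence of the Heun-type family to $A^{-1}$, $A^\dagger$ and $A^D$ follows from one substitution and from the identity \eqref{eq:key}. The three cases differ only in the verification of \eqref{eq:H} and of $\rho(R_0)<1$, and the same identity gives the error estimates without the condition-number factor. As in \cite{CRT}, the results concern exact arithmetic. The scalar root-finding theorem and the dynamical study in that paper are separate from the matrix convergence results and have not been revisited here.

\begin{thebibliography}{99}

\bibitem{BG} A. Ben-Israel and T. N. E. Greville, \emph{Generalized Inverses: Theory and Applications}, 2nd ed. New York: Springer, 2003.

\bibitem{Schulz} G. Schulz, ``Iterative Berechnung der reziproken Matrix,'' \emph{Z. Angew. Math. Mech.}, vol. 13, pp. 57--59, 1933.

\bibitem{Petryshyn} W. V. Petryshyn, ``On the inversion of matrices and linear operators,'' \emph{Proc. Amer. Math. Soc.}, vol. 16, pp. 893--901, 1965.

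\bibitem{BC} A. Ben-Israel and D. Cohen, ``On iterative computation of generalized inverses and associated projections,'' \emph{SIAM J. Numer. Anal.}, vol. 3, pp. 410--419, 1966.

\bibitem{Petkovic} M. D. Petkovi\'c, ``Generalized Schultz iterative methods for the computation of outer inverses,'' \emph{Comput. Math. Appl.}, vol. 67, pp. 1837--1847, 2014.

\bibitem{PSZ} V. Y. Pan, F. Soleymani, and L. Zhao, ``Highly efficient computation of generalized inverse of a matrix,'' arXiv:1604.07893, 2016.

\bibitem{CST} A. Cordero, P. Soto-Quiros, and J. R. Torregrosa, ``A general class of arbitrary order iterative methods for computing generalized inverses,'' \emph{Appl. Math. Comput.}, vol. 409, 126381, 2021.

\bibitem{CRT} A. Cordero, B. Rani, and J. R. Torregrosa, ``A higher order family of iterative methods for approximating inverse and generalized inverse matrices,'' arXiv:2610.07064, 2026.

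\bibitem{Sao} P. Sao, ``Fast evaluation of truncated Neumann series by low-product radix kernels,'' arXiv:2602.11843, 2026.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}. Cambridge: Cambridge University Press, 1985.

\end{thebibliography}

\end{document}
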